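# Sharp observation windows for persistently excited linear systems with real spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a constant state matrix with real spectrum, persistent excitation of a bounded output matrix is known to give uniform observability on some window. This paper asks how long that window must be. Let a constant observable output be multiplied by a time-varying factor of norm at most one, exciting at level $\rho$ on intervals of length $\delta$. Let $\nu$ be the degree of the minimal polynomial of the state matrix. If the whole measurement space is excited, an explicit window depending only on $\delta,\rho,\nu$ works for every real-spectrum matrix. The infimum of such windows is asymptotic to $\pi\nu\delta/\sqrt{12\rho}$ as $\nu\to\infty$ and $\rho\to0$, at any relative rate. If only the eigenspaces are excited and $\rho<1/2$, no window independent of the dynamics exists. For a fixed matrix and $\rho\to0$, the required window is then $\log(1/\rho)$ times the sum of the reciprocal spectral gaps, up to a bounded term, in the diagonalizable case. It has order $\rho^{-1/2}$ otherwise. For integrator chains with direction measurements, the large-order asymptotics are found at every fixed $\rho<1/2$.

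**Keywords:** Uniform observability; Persistence of excitation; Observation time; Integral geometry

## 1. Introduction

Persistence of excitation (PE) is a common way to verify uniform observability (UO) in observer design. Each property involves a time window, and the two windows need not agree. The excitation window is read from the sensor signal. The observation window is the length of data needed to determine the state, and it enters the usual bounds for Riccati observers. A criterion that converts PE into UO is therefore quantitative only if it also converts one window into the other.

Several criteria apply to a constant state matrix $A$ with real spectrum. Hamel and Samson (2017, Lemma 2.7) treat outputs $\Theta(t)Hx$ with $(A,H)$ observable and $\Theta$ persistently exciting. Wang, Berkane and Tayebi (2022, Lemma 1) use the nilpotent part of $A$. Berkane (2026) recovers both results by proving that a bounded measurable output matrix gives UO exactly when it is PE on each eigenspace. These statements assert that an observation window exists. In the last one, the window comes from a finite cover of the unit sphere and is not estimated.

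The window is known when the excitation is a scalar gain. By the dual of Chaillet, Chitour, Loría and Sigalotti (2008, Proposition 4), gains in $[0,1]$ with mean at least $\rho$ on every interval of length $\delta$ preserve observability precisely on windows longer than $(1-\rho)\delta$. A matrix factor behaves differently because its kernel can follow a trajectory. The output may then vanish over many consecutive excitation windows. This paper determines how many.

The first contribution concerns excitation of the whole measurement space. We give an explicit window that depends on $A$ only through the degree $\nu$ of its minimal polynomial. The eigenvalues, their separation and the conditioning of the eigenvectors play no role. We then show that the worst case over all observable real-spectrum pairs with $\nu\geq2$ is
$$
\bigl(1+O(\rho^{1/4}+\nu^{-1/4})\bigr)\frac{\pi(\nu-1)\delta}{\sqrt{12\rho}},\qquad 0<\rho\leq\tfrac14,
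$$
with an absolute implied constant.

The second contribution concerns a fixed real-spectrum matrix under weak excitation. The required window grows like $\log(1/\rho)$, $\rho^{-1/4}$ or $\rho^{-1/2}$, unless the matrix is scalar. The case is decided by the Jordan structure and by whether excitation is imposed on the full state space or only on the eigenspaces. In the logarithmic case we find the exact coefficient.

Some of the tools are classical. Relations between the rotation of a curve and the zeros of its projections, including estimates for exponential polynomials in the complex plane, were developed by Voorhoeve (1976) and Khovanskii and Yakovenko (1996). Appendix C adapts the comparison method of Riesz (1914) and Bernstein; see Levin (1964, Chapter IX).

Section 2 defines the observation time and gives its geometric form. Sections 3 and 4 contain the two contributions. Section 5 treats integrator chains with direction measurements. Appendices A–C contain the longer proofs.

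**Notation.** Vector norms are Euclidean and matrix norms are induced. For a unit vector $v$, put $\Pi_v:=I-vv^\top$. The angle $\angle(a,b)\in[0,\pi/2]$ is taken between the lines spanned by $a$ and $b$, and $\|a\wedge b\|$ is the area of their parallelogram. We write $E_\lambda:=\ker(A-\lambda I)$. An eigenvalue is *defective* if it has a Jordan block of size at least two. The relation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants. A *$\delta$-window* is a closed interval of length $\delta$.

## 2. Observation time and standard tools

Consider
$$
\dot x=Ax,\qquad y=\Theta(t)Hx,\tag{1}
$$
where $A\in\mathbb R^{n\times n}$ and $H\in\mathbb R^{r\times n}$ are constant. Throughout, $(A,H)$ is observable, $A$ has real spectrum, and its minimal polynomial $p_A$ has degree $\nu$. The normalized Gramian $W_T(t)$ is defined by
$$
x^\top W_T(t)x=\frac1T\int_0^T\|\Theta(t+s)He^{As}x\|^2ds .
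$$

**Definition 1 (Excitation class).** Let $\delta>0$ and $0<\rho<1$, and let $\mathcal V$ be a set of unit vectors in $\mathbb R^r$. The class $\mathcal P(\mathcal V)$ consists of the measurable matrix functions $\Theta$ on $[0,\infty)$, with $r$ columns and any number of rows, such that $\|\Theta\|\leq1$ almost everywhere and
$$
\frac1\delta\int_t^{t+\delta}\|\Theta(s)v\|^2ds\geq\rho,\qquad t\geq0,\quad v\in\mathcal V.
$$

A factor with norm bound $M$ and PE level $\mu$ is brought to this form by scaling, with $\rho=\mu/M^2$.

**Definition 2 (Observation time).** A length $T>0$ is *blind* if some $\Theta\in\mathcal P(\mathcal V)$ and some $x(0)\neq0$ give $y=0$ almost everywhere on $[0,T]$. The *observation time* is the supremum of the blind lengths. It is denoted by

- $T_{\rm full}(A,H)$ when $\mathcal V$ is the unit sphere of $\mathbb R^r$;
- $T_{\rm eig}(A)$ when $H=I_n$ and $\mathcal V$ is the set of unit eigenvectors of $A$.

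We abbreviate $T_{\rm full}(A,I_n)$ to $T_{\rm full}(A)$. Inclusion of the classes gives $T_{\rm full}(A)\leq T_{\rm eig}(A)$.

The next lemma shows that the observation time is the infimum of the UO windows valid for the entire class. Its proof is the usual weak compactness argument, used for scalar gains by Chaillet et al. (2008).

**Lemma 1 (Common windows).** *If $T$ is not blind, there is $\mu>0$ such that $W_T(t)\succeq\mu I_n$ for all $t\geq0$ and all $\Theta\in\mathcal P(\mathcal V)$.*

*Proof.* The class is invariant under forward shifts. If the claim fails, there are therefore $\Theta_j\in\mathcal P(\mathcal V)$ and unit initial states $x_j$ whose outputs tend to zero in $L^2(0,T)$. Along a subsequence, $x_j\to x$ and $\Theta_j^\top\Theta_j\to Q$ weak-$*$ in $L^\infty$. The defining inequalities pass to the limit, so $Q^{1/2}\in\mathcal P(\mathcal V)$. The output energy also passes to the limit. Hence $Q^{1/2}$ and $x$ make $T$ blind, a contradiction. ∎

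For $x\neq0$, the function $z(t):=He^{At}x$ is analytic and not identically zero. Dividing out its real zeros gives an analytic unit vector $u(t)$ with $z(t)=\pm\|z(t)\|u(t)$. We call $u$ the *direction* of $z$ and $\|\dot u\|$ its *speed*. For a $\delta$-window $I$ and a unit vector $v$, set
$$
\Lambda_I(v):=\frac1\delta\int_I\sin^2\angle(u(s),v)\,ds .
$$

**Lemma 2 (Geometric form).** *A length $T\geq\delta$ is blind if and only if some nonzero trajectory satisfies*
$$
\Lambda_I(v)\geq\rho\quad\text{for every }\delta\text{-window }I\subseteq[0,T]\text{ and every }v\in\mathcal V.\tag{2}
$$

*Proof.* If $\Theta z=0$ almost everywhere, then $\|\Theta v\|=\|\Theta\Pi_uv\|\leq\sin\angle(u,v)$ almost everywhere, which gives (2).

Conversely, take $\Theta=\Pi_u$ on $[0,T]$ and $\Theta=I_r$ afterwards. Sliding the window $[T-\delta,T]$ to the right replaces values $\|\Theta v\|^2\leq1$ by the value one. Thus (2) implies $\Theta\in\mathcal P(\mathcal V)$. ∎

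Two classical facts limit how far a direction can turn. First, a nonzero real solution of $p_A(d/dt)f=0$ has at most $\nu-1$ real zeros (Pólya and Szegő, 1976, Part V, Problem 75). Second, let $u$ be a $C^1$ curve on a unit sphere and $a$ a uniformly distributed unit vector. Crofton's formula states that the expected number of times at which $a^\top u(t)=0$ is the length of $u$ divided by $\pi$ (Santaló, 1976).

**Lemma 3 (Total rotation).** *Let $z\not\equiv0$ take values in a real Hilbert space and satisfy $p_A(d/dt)z=0$. Then its direction satisfies $\int_{\mathbb R}\|\dot u\|\,dt\leq\pi(\nu-1)$.*

*Proof.* The values of $z$ lie in the span of $z(0),\ldots,z^{(\nu-1)}(0)$. For almost every unit vector $a$ in this span, $\langle a,z\rangle$ is a nonzero scalar solution. It therefore has at most $\nu-1$ zeros, and Crofton's formula applies. ∎

The level of excitation produced by a uniform rotation is described by
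$$
\psi(\theta):=\frac12\Bigl(1-\frac{\sin\theta}{\theta}\Bigr),\qquad
\frac1\delta\int_{-\delta/2}^{\delta/2}\sin^2(\omega s)\,ds=\psi(\omega\delta).
$$
The function $\psi$ increases from $0$ to $1/2$ on $[0,\pi]$ and satisfies $\psi(\theta)\leq\theta^2/12$. Its inverse on this interval is denoted by $\theta_\rho$, so that $\theta_\rho=\sqrt{12\rho}\,(1+O(\rho))$.

**Lemma 4 (Speed and excitation level).** *Let $I$ be a $\delta$-window with midpoint $t_0$, and let $0\leq\omega\delta\leq\pi$.*

*(a) If $\angle(u(s),v)\leq\omega|s-t_0|$ on $I$, then $\Lambda_I(v)\leq\psi(\omega\delta)$.*

*(b) Suppose that, on $I$, the direction turns monotonically in a fixed plane, with speed at least $\omega>0$ and through a total angle at most $\pi$. Then $\Lambda_I(v)\geq\psi(\omega\delta)$ for every unit vector $v$.*

*Proof.* Part (a) follows by integration.

For (b), let $\varphi$ be the polar angle of $u$. Projecting $v$ onto the plane gives $\sin^2\angle(u,v)\geq\sin^2(\varphi-\alpha)$ for some constant $\alpha$. The range of $\varphi$ has length at most $\pi$. Hence the time during which $\varphi-\alpha$ is within $\beta$ of $\pi\mathbb Z$ is at most $\min\{\delta,2\beta/\omega\}$. For the function $\omega(s-t_0)$ this bound is an equality. Comparing distribution functions proves the claim. ∎

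## 3. Windows independent of the dynamics

PE measures fixed vectors, whereas the Gramian measures a moving direction. By Lemma 3, that direction has a bounded total motion, so it is nearly fixed on most excitation windows. This gives an explicit estimate.

**Theorem 1 (Explicit window).** *Let $(A,H)$ be observable with $A$ of real spectrum, and let $\Theta\in\mathcal P(\mathcal V)$ with $\mathcal V$ the whole unit sphere. For every $t\geq0$, every $x\neq0$ and every integer $m\geq1$,*
$$
\left(\frac1{m\delta}\int_0^{m\delta}\frac{\|\Theta(t+s)He^{As}x\|^2}{\|He^{As}x\|^2}\,ds\right)^{1/2}\geq\sqrt\rho-\frac{\pi(\nu-1)}{2m}.\tag{3}
$$
*Consequently,*
$$
T_{\rm full}(A,H)\leq\delta\left(1+\left\lfloor\frac{\pi(\nu-1)}{2\sqrt\rho}\right\rfloor\right).\tag{4}
$$

*Proof.* Divide $[0,m\delta]$ into $\delta$-windows $I_1,\ldots,I_m$. Let $\ell_j$ be the length of $u$ on $I_j$, and let $v_j$ be the point halfway along that arc. Then $\|u-v_j\|\leq\ell_j/2$ on $I_j$. Since $\|\Theta\|\leq1$, the triangle inequality in $L^2$ gives
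$$
\left(\frac1\delta\int_{I_j}\|\Theta(t+s)u(s)\|^2ds\right)^{1/2}\geq\sqrt\rho-\frac{\ell_j}2 .
$$
The left side of (3) is the quadratic mean of these $m$ quantities, so it is at least their arithmetic mean. Lemma 3 gives $\sum_j\ell_j\leq\pi(\nu-1)$, which proves (3). If $m>\pi(\nu-1)/(2\sqrt\rho)$, the right side of (3) is positive and $m\delta$ is not blind. ∎

**Remark 1 (An explicit Gramian bound).** If $H=I_n$ and $m\geq\pi(\nu-1)/\sqrt\rho$, then (3) yields
$$
W_{m\delta}(t)\succeq\frac\rho4\Bigl(\max_{0\leq s\leq m\delta}\|e^{-As}\|\Bigr)^{-2}I_n,\qquad t\geq0 .
$$

The next theorem shows that (4) has the correct order and identifies the optimal constant. Let $T_\nu^*$ be the supremum of $T_{\rm full}(A,H)$ over all observable pairs, of all dimensions, for which $A$ has real spectrum and a minimal polynomial of degree $\nu$.

**Theorem 2 (Sharp constant).** *There is an absolute constant $c$ such that, for all $\nu\geq2$, $\delta>0$ and $0<\rho\leq1/4$,*
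$$
1-c\nu^{-1/4}-c\rho\;\leq\;\frac{\sqrt{12\rho}}{\pi(\nu-1)\delta}\,T_\nu^*\;\leq\;1+c\rho^{1/4}.
$$

Appendix A contains the proof.

**Remark 2 (Total rotation does not determine the constant).** Consider a planar direction that advances by a small angle $b$ every $3\delta/4$ time units. To leading order in $b$, the minimum of $\Lambda_I(v)$ over $I$ and $v$ is $3b^2/16$. A uniform rotation with the same mean speed gives only $4b^2/27$. A staircase thus uses the available rotation more efficiently, and Lemma 3 applied to $u$ alone cannot prove Theorem 2. Appendix A excludes long staircases by applying that lemma a second time, to the restrictions of $z$ to vertical segments in the complex plane.

## 4. Fixed dynamics under weak excitation

Excitation on the eigenspaces suffices for UO, but it does not give a window independent of $A$.

**Example 1 (Close eigenvalues).** Fix $\rho<1/2$. Take $A=\operatorname{diag}(0,\varepsilon)$ and $T=\varepsilon^{-1}\log((1-\rho)/\rho)$, with $\varepsilon>0$ so small that $T\geq\delta$. On $[0,T]$, the trajectory $x(t)=(1,e^{\varepsilon(t-T/2)})^\top$ satisfies
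$$
\sin^2\angle(x(t),v)\geq\frac1{1+e^{\varepsilon T}}=\rho
$$
for both coordinate vectors $v$. By Lemma 2, $T_{\rm eig}(A)\geq T$, which tends to infinity as $\varepsilon\to0$. In contrast, (4) bounds $T_{\rm full}(A)$ independently of $\varepsilon$.

The following theorem describes both observation times for every fixed real-spectrum matrix.

**Theorem 3 (Dependence on the Jordan structure).** *Fix $\delta>0$ and a matrix $A$ with real spectrum and distinct eigenvalues $\lambda_1<\cdots<\lambda_k$. The following statements hold as $\rho\to0$, with implied constants depending on $A$ and $\delta$.*

*(i) If $A$ is diagonalizable, then $T_{\rm eig}(A)$ and $T_{\rm full}(A)$ both equal*
$$
\gamma(A)\log\frac1\rho+O(1),\qquad \gamma(A):=\sum_{j=1}^{k-1}\frac1{\lambda_{j+1}-\lambda_j}.
$$

*(ii) If $A$ is not diagonalizable, then $T_{\rm eig}(A)\asymp\rho^{-1/2}$.*

*(iii) If $A$ is not diagonalizable, then $T_{\rm full}(A)\asymp\rho^{-1/4}$ when every defective eigenvalue has a one-dimensional eigenspace, and $T_{\rm full}(A)\asymp\rho^{-1/2}$ otherwise.*

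Appendix B contains the proof.

Theorem 3 measures the cost of replacing full-space PE by the exact condition of Berkane (2026). For diagonalizable dynamics, the window increases by a bounded amount as $\rho\to0$. Its order changes precisely when $A$ is not diagonalizable and each defective eigenvalue has a single Jordan block.

**Example 2 (Double integrators).** For $\ddot p=0$ with $p\in\mathbb R^d$, one has $T_{\rm eig}\asymp\rho^{-1/2}$ for every $d$. Exciting the full state $(p,\dot p)$ reduces the order to $\rho^{-1/4}$ when $d=1$. It does not change the order when $d\geq2$.

## 5. Case study: integrator chains with direction measurements

*Model.* Let $p\in\mathbb R^d$, $d\geq2$, have a known derivative of order $\nu$, and suppose that the bearing $b=p/\|p\|$ is measured. As in Hamel and Samson (2017), the identity $\Pi_bp=0$ serves as a linear output equation. The error system is (1) with
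$$
A=S_\nu\otimes I_d,\qquad H=[\,I_d\ \ 0\ \cdots\ 0\,],\qquad\Theta=\Pi_b,\tag{5}
$$
where $S_\nu$ is the nilpotent Jordan block of size $\nu$.

The functions $z$ are now exactly the polynomials of degree less than $\nu$. It is classical that observability is lost when the bearing is the direction of such a polynomial (Fogel and Gavish, 1988). The next result determines how long this can last under PE, without requiring $\rho$ to be small.

**Proposition 1 (Integrator chains).** *For every $\rho_0<1/2$ there is a constant $c(\rho_0)$ such that the pair in (5) satisfies*
$$
\left|\frac{\theta_\rho}{\pi(\nu-1)\delta}\,T_{\rm full}(A,H)-1\right|\leq c(\rho_0)\,\nu^{-1/4}
$$
*for all $d\geq2$, $\nu\geq2$, $\delta>0$ and $0<\rho\leq\rho_0$. The estimate remains true if $\Theta$ is restricted to projectors $\Pi_b$ of a single smooth bearing.*

Appendix C contains the proof.

*Geometric interpretation.* A bearing rotating uniformly at speed $\theta_\rho/\delta$ has excitation level $\rho$. During the observation time, it would turn through approximately $\pi(\nu-1)$. For long chains, the state can therefore remain hidden for one half-turn per integrator, in every dimension $d\geq2$.

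*Low orders.* For short chains, Theorem 1 gives numerical values. If $\nu=3$ and $\rho=0.01$, the right side of (3) is positive for $m=32$. Thus $32\delta$ is a UO window for every admissible bearing.

## 6. Conclusion

For real-spectrum dynamics, excitation of the whole measurement space gives an observation window that depends only on the excitation constants and the degree of the minimal polynomial. Its worst-case length is asymptotic to $\pi\nu\delta/\sqrt{12\rho}$ for large $\nu$ and small $\rho$. Under eigenspace excitation, the window depends on the dynamics. As $\rho\to0$, it is governed by the reciprocal spectral gaps in the diagonalizable case and has order $\rho^{-1/2}$ otherwise.

Two refinements are not settled here. At fixed $\rho<1/2$, the large-order constant $\pi/\theta_\rho$ is proved for integrator chains, but not for the supremum over all real-spectrum matrices. For fixed nondiagonalizable matrices, Theorem 3 gives the exponents but not the leading coefficients.

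## Appendix A. Proof of Theorem 2

The lower bound follows from Proposition 1 with $\rho_0=1/4$ and from $\theta_\rho=\sqrt{12\rho}(1+O(\rho))$. We prove the upper bound. All implied constants in this appendix are absolute.

A trajectory $z$ extends to an entire function with values in $\mathbb C^r$. For $h>0$, define
$$
Z(t)(y):=z(t+ihy),\qquad -1\leq y\leq1 .
$$
We regard $Z(t)$ as an element of $L^2([-1,1],dy/2;\mathbb C^r)$, viewed as a real Hilbert space. It is never zero, by the identity theorem, and it satisfies $p_A(d/dt)Z=0$. With $U:=Z/\|Z\|$, Lemma 3 gives
$$
\int_{\mathbb R}\|\dot U\|\,dt\leq\pi(\nu-1).\tag{6}
$$

**Lemma 5 (Local regularity).** *There are absolute constants $\varepsilon_*,c_1>0$ with the following property. If*
$$
\varepsilon:=\int_{t_0-2h}^{t_0+2h}\|\dot U\|\,dt\leq\varepsilon_*,
$$
*then $\|\ddot u\|\leq c_1\varepsilon/h^2$ on $[t_0-h,t_0+h]$.*

*Proof.* Translate and rescale so that $t_0=0$ and $h=1$. Choose $a\in[-2,2]$ with $\|\dot U(a)\|\leq\varepsilon/4$, and let $\kappa\in\mathbb R$ be the derivative of $\log\|Z\|$ at $a$. The Cauchy–Riemann equation $\dot Z=-i\partial_yZ$ gives
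$$
\partial_y\bigl(e^{-i\kappa y}U(a)\bigr)=ie^{-i\kappa y}\dot U(a).
$$
Hence $e^{-i\kappa y}U(a)(y)$ stays within $\varepsilon/2$ of the real vector $U(a)(0)$. Since $\|U(a)\|=1$, the norm of this vector is within $\varepsilon/2$ of one. There is therefore a real unit vector $v$ with $\|e^{-i\kappa y}U(a)-v\|\leq\varepsilon$.

Put $w(\zeta):=e^{-\kappa\zeta}z(\zeta)$ and $m(t):=e^{-\kappa t}\|Z(t)\|$. Because $\|U(t)-U(a)\|\leq\varepsilon$ on $[-2,2]$,
$$
\|w(t+i\,\cdot)-m(t)v\|\leq2\varepsilon\,m(t),\qquad|t|\leq2.\tag{7}
$$

We next show that $m$ is nearly constant. Let $\chi(y):=\frac34(1-y^2)$ and
$$
f(t):=\int_{-1}^1\chi(y)\,v^\top w(t+iy)\,dy .
$$
Since $\chi$ has integral one, (7) gives $f=m(1+O(\varepsilon))$. Since $\chi(\pm1)=0$, integration by parts gives
$$
\dot f(t)=i\int_{-1}^1\chi'(y)\,v^\top\bigl(w(t+iy)-m(t)v\bigr)dy=O(\varepsilon\,m(t)).
$$
For small $\varepsilon_*$ it follows that $|\dot f|=O(\varepsilon)|f|$. Thus $m(t)=m(0)(1+O(\varepsilon))$ on $[-2,2]$.

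By (7), the holomorphic function $g:=w/m(0)-v$ now has $L^2$ norm $O(\varepsilon)$ on the rectangle $[-2,2]\times[-1,1]$. Every real $t\in[-1,1]$ is the center of a unit disc in this rectangle. Cauchy's estimates, applied to $\langle g,\xi\rangle$ for unit vectors $\xi$, show that $g(t)$, $g'(t)$ and $g''(t)$ are $O(\varepsilon)$, independently of $r$. On this interval $u=\pm(v+g)/\|v+g\|$, so $\|\ddot u\|=O(\varepsilon)$. ∎

*Proof of the upper bound.* The asserted bound on $T_\nu^*$ exceeds $\delta$, so it suffices to consider a blind length $T\geq\delta$. Choose a trajectory satisfying (2), and set
$$
\omega:=\frac{\sqrt{12\rho}}\delta,\qquad h:=2\delta\rho^{-1/4}\geq2\delta .
$$

Every $\delta$-window in $[0,T]$ contains a point with $\|\dot u\|\geq\omega$. Otherwise, Lemma 4(a), with $v$ the direction at the midpoint, would give $\Lambda_I(v)<\omega^2\delta^2/12=\rho$. Thus every $t\in[0,T]$ is within distance $\delta$ of such a point.

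For $j\in\mathbb Z$, define
$$
J_j:=[jh-h/2,\,jh+h/2),\qquad\varepsilon_j:=\int_{jh-2h}^{jh+2h}\|\dot U\|\,dt .
$$
By (6), $\sum_j\varepsilon_j\leq4\pi(\nu-1)$. In particular, at most $4\pi(\nu-1)/\varepsilon_*$ indices have $\varepsilon_j>\varepsilon_*$. For every other index, Lemma 5 and $\delta\leq h/2$ give
$$
\omega-\|\dot u(t)\|\leq c_1\varepsilon_j\delta/h^2,\qquad t\in J_j\cap[0,T].
$$
On the exceptional intervals, use $\omega-\|\dot u\|\leq\omega$. Integrating over $[0,T]$ and applying Lemma 3 to $u$, we obtain
$$
\omega T\leq\pi(\nu-1)\left(1+\frac{4c_1\delta}h+\frac{4\omega h}{\varepsilon_*}\right).
$$
Both $\delta/h$ and $\omega h$ are constant multiples of $\rho^{1/4}$, which proves the claim. ∎

## Appendix B. Proof of Theorem 3

Here $H=I_n$, so $z=x$. The positive constants $c,K$ and all implied constants depend only on $A$ and $\delta$, and may change from line to line.

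*Diagonalizable case: upper bound.* Suppose that $x(t)=\sum_je^{\lambda_jt}x_j$, with $x_j\in E_{\lambda_j}$, satisfies (2) for all unit eigenvectors and some $T\geq\delta$. At least two of the $x_j$ must be nonzero. In particular, $T_{\rm eig}\leq\delta$ if $k=1$, which settles that case.

For the nonzero components put $\ell_j(t):=\lambda_jt+\log\|x_j\|$. Let $g(t)$ be the largest of these numbers minus the second largest. Fix $t\in[0,T]$, a maximizing index $a$, and a $\delta$-window $I\subseteq[0,T]$ containing $t$. On $I$,
$$
\|x(s)-e^{\lambda_as}x_a\|\leq Ke^{-g(t)}\|e^{\lambda_as}x_a\|.
$$
Hence $\sin\angle(x(s),x_a)\leq Ke^{-g(t)}$, and (2) implies
$$
g(t)\leq L:=\tfrac12\log(1/\rho)+\log K .
$$

For each $j$ such that nonzero components occur both above $j$ and at or below $j$, set
$$
d_j:=\max_{i>j}\ell_i-\max_{i\leq j}\ell_i .
$$
This function is continuous and piecewise linear, with slopes at least $\lambda_{j+1}-\lambda_j$. The set $\{|d_j|\leq L\}$ therefore has length at most $2L/(\lambda_{j+1}-\lambda_j)$. At every time, some $j$ separates the indices of the two largest terms, and then $|d_j|=g$. These sets thus cover $[0,T]$, so
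$$
T\leq2L\gamma(A)=\gamma(A)\log(1/\rho)+O(1).
$$

*Diagonalizable case: lower bound.* Let $k\geq2$ and $L>0$. Divide $[0,2L\gamma(A)]$ into consecutive intervals $J_1,\ldots,J_{k-1}$ of lengths $2L/(\lambda_{j+1}-\lambda_j)$. Fix unit vectors $v_j\in E_{\lambda_j}$, and take
$$
x(t)=\sum_je^{\ell_j(t)}v_j,\qquad\ell_j(t)=\lambda_jt+a_j,
$$
with the $a_j$ chosen so that $\ell_j=\ell_{j+1}$ at the midpoint of $J_j$.

Let $t\in J_j$. Then $\ell_{i+1}(t)\geq\ell_i(t)$ for $i<j$, and the reverse inequality holds for $i>j$. Thus $m:=\max_i\ell_i(t)$ is attained at $j$ or $j+1$, and both $\ell_j(t)$ and $\ell_{j+1}(t)$ are at least $m-L$.

The functions $e^{\lambda_is}$ are linearly independent on $[0,\delta]$. Hence, for every unit vector $v$,
$$
\int_t^{t+\delta}\|\Pi_vx(s)\|^2ds\geq c\sum_ie^{2\ell_i(t)}\|\Pi_vv_i\|^2\geq c\,e^{2m-2L}.
$$
The second inequality holds because $v_j$ and $v_{j+1}$ are independent, so that $\|\Pi_vv_j\|^2+\|\Pi_vv_{j+1}\|^2$ has a positive minimum over $v$.

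Since $\|x(s)\|\leq Ke^m$ on this window, $\Lambda_{[t,t+\delta]}(v)\geq ce^{-2L}$. Choosing $L=\frac12\log(c/\rho)$ and applying Lemma 2 gives $T_{\rm full}\geq\gamma(A)\log(1/\rho)-O(1)$. Together with $T_{\rm full}\leq T_{\rm eig}$, this proves (i).

*Nondiagonalizable case: lower bounds.* Choose a defective eigenvalue $\lambda$, a nonzero $v_1\in E_\lambda$, and $w$ with $(A-\lambda I)w=v_1$. Then $e^{\lambda t}(w+tv_1)$ is a trajectory.

For every eigenvalue $\mu$, the vector $w$ lies outside $E_\mu+\operatorname{span}(v_1)$. Hence $\sin\angle(w+tv_1,v)\geq c/(1+t)$ for all eigenvectors $v$ and all $t\geq0$. Lemma 2 gives $T_{\rm eig}\geq c\rho^{-1/2}$.

If $a$ and $v_1$ are independent, the direction of $a+tv_1$ turns monotonically in a plane, through less than $\pi$ on any bounded interval. Its speed is
$$
\frac{\|a\wedge v_1\|}{\|a+tv_1\|^2}.
$$
For $a=w$ and $T\geq1$, this is at least $c/T^2$ on $[0,T]$. Lemmas 4(b) and 2 give $T_{\rm full}\geq c\rho^{-1/4}$.

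If some defective $\lambda$ has $\dim E_\lambda\geq2$, choose $v_2\in E_\lambda$ independent of $v_1$, and take $a=w+Tv_2$. The speed is then at least $c/T$ on $[0,T]$, so $T_{\rm full}\geq c\rho^{-1/2}$.

*Nondiagonalizable case: upper bounds.* Let a trajectory satisfy (2) with $T$ large. Write
$$
x(t)=\sum_\lambda e^{\lambda t}q_\lambda(t),\qquad\dot q_\lambda=(A-\lambda I)q_\lambda,
$$
where the $q_\lambda$ are vector polynomials and zero terms are omitted.

The scalar polynomials $q_\lambda^\top q_\lambda$ have fewer than $2n$ complex roots in total. Hence $[0,T]$ contains an interval $J$ of length $R:=T/(6n)$ at distance at least $R$ from all these roots. On $J$,
$$
\Bigl|\frac d{dt}\log\|q_\lambda\|\Bigr|\leq\frac nR .
$$
Each $\|q_\lambda\|$ thus varies on $J$ by a factor at most $e^n$. Markov's inequality for polynomials gives
$$
\|\dot q_\lambda\|\leq KR^{-1}\|q_\lambda\|,\qquad\|\ddot q_\lambda\|\leq KR^{-2}\|q_\lambda\|\quad\text{on }J.\tag{8}
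$$

For large $R$, the pairwise differences of the functions $\lambda t+\log\|q_\lambda(t)\|$ are monotone on $J$, with derivatives of modulus at least $c$. Each has at most one zero. There is therefore an open subinterval of length $R/n^2$ containing none of these zeros. On its middle third, all differences have fixed signs and modulus at least $cR$. For large $T$ this middle third contains a $\delta$-window $I$, on which a single polynomial $q=q_\lambda$ satisfies
$$
\angle(x(s),q(s))=O(e^{-cR}).\tag{9}
$$

We have $\operatorname{dist}(\xi,E_\lambda)\leq K\|(A-\lambda I)\xi\|$ for all $\xi$. Thus (8) gives
$$
\operatorname{dist}(q,E_\lambda)=O(\|q\|/R),\qquad\operatorname{dist}(\dot q,E_\lambda)=O(\|q\|/R^2).\tag{10}
$$
The direction of $q$ has speed $O(1/R)$. By (9) and (10), $x$ stays within an angle $O(1/R)$ of one fixed eigenvector on $I$. Condition (2) forces $\rho=O(R^{-2})$, and hence $T_{\rm full}\leq T_{\rm eig}=O(\rho^{-1/2})$.

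Finally, suppose that every defective eigenvalue has a one-dimensional eigenspace. If the dominant eigenvalue $\lambda$ is not defective, then $q$ is constant. Otherwise $E_\lambda$ is a line, and (8) and (10) give $\|q\wedge\dot q\|=O(\|q\|^2/R^2)$. In both cases, $x$ stays within an angle $O(R^{-2})$ of a fixed unit vector on $I$. If (2) holds for all unit vectors, then $\rho=O(R^{-4})$. Thus $T_{\rm full}=O(\rho^{-1/4})$, which completes (ii) and (iii). ∎

## Appendix C. Proof of Proposition 1

For bounded $\nu$, the estimate follows from (4) after enlarging $c(\rho_0)$. We therefore assume that $\nu$ is large in terms of $\rho_0$. Polynomials of degree less than $\nu$ are preserved by affine changes of time. We may consequently choose $\delta$ freely and center the observation interval at zero.

*A comparison polynomial.* Set $\eta:=\nu^{1/4}$, $D:=\nu^{3/4}$ and $\omega_\pm:=\pi\pm4/\eta$. For an integer $N\geq1$, define
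$$
F_N(\zeta):=\prod_{j=1}^N(\zeta-\tau_j+i\eta),\qquad\tau_j:=j-\frac{N+1}2 .
$$
On the real axis, $F_N=|F_N|e^{-i\varphi}$, where
$$
\dot\varphi(t)=\sum_{j=1}^NP(t-\tau_j),\qquad P(s):=\frac\eta{s^2+\eta^2}.
$$
The phase $\varphi$ is strictly increasing, with total increment $N\pi$.

The function $P$ has integral $\pi$ and total variation $2/\eta$. Thus $\dot\varphi(t)$ differs from $\int_{-N/2}^{N/2}P(t-s)\,ds$ by at most $2/\eta$. Since $\int_D^\infty P\leq\eta/D\leq1/\eta$,
$$
\dot\varphi\leq\pi+2/\eta<\omega_+\ \text{ on }\mathbb R,\qquad\dot\varphi(t)\geq\omega_-\ \text{ for }|t|\leq N/2-D.\tag{11}
$$

*Lower bound.* Take $N=\nu-1$, $\delta=\theta_\rho/\omega_-$ and
$$
z=(\operatorname{Re}F_N,\operatorname{Im}F_N,0,\ldots,0)^\top .
$$
On each $\delta$-window in $|t|\leq N/2-D$, the direction turns at speed at least $\omega_-$. Its total angle is at most $\theta_{\rho_0}\omega_+/\omega_-$, which is at most $\pi$ for large $\nu$. Lemmas 4(b) and 2 give
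$$
\frac{T_{\rm full}}\delta\geq\frac{(\nu-1-2D)\,\omega_-}{\theta_\rho}=\frac{\pi(\nu-1)}{\theta_\rho}\bigl(1-O(\nu^{-1/4})\bigr).
$$
The direction can be continued beyond this interval as a smooth planar bearing $b$ with speed in $[\omega_-,\omega_+]$. Lemma 4(b) then applies on every window. Hence $\Theta=\Pi_b$ gives the same lower bound.

*Upper bound: locating a contact point.* Take $\delta=\theta_\rho/\omega_+$. Suppose that a nonzero polynomial $z$ of degree less than $\nu$ satisfies (2) on $[-T/2,T/2]$. Put $m:=\lceil D\rceil$, $N:=\nu-1+m\leq2\nu$ and $F:=F_N$.

The function $g:=z/F$ vanishes at infinity. Scale $z$ so that the maximum of $\|g\|$ on $\mathbb R$ equals one, and let $t_0$ be a point where it is attained. The maximum principle gives $\|z\|\leq|F|$ in the upper half-plane. Since $z$ has real coefficients, $\|z(\zeta)\|\leq|F(\bar\zeta)|$ in the lower half-plane.

On the circle $|\zeta|=R:=N/2+\eta+D$, every factor of $F(\zeta)$ has modulus at least $D$. The modulus of the corresponding factor of $F(\bar\zeta)$ is larger by at most $2\eta$. Therefore $\|g\|\leq e^{2N\eta/D}$ on this circle. The function $\zeta^mg(\zeta)$ is holomorphic outside the circle and bounded at infinity. A second application of the maximum principle, together with $\|g(t_0)\|=1$, gives
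$$
|t_0|\leq R\,e^{2N\eta/(mD)}=\frac\nu2\bigl(1+O(\nu^{-1/4})\bigr).\tag{12}
$$

*Upper bound: comparison near the contact point.* Let $v:=z(t_0)/\|z(t_0)\|$ and $f:=v^\top z$. Then $|f|\leq|F|$ on $\mathbb R$ and $f(t_0)=|F(t_0)|$. We claim that
$$
f(t)\geq|F(t)|\cos\bigl(\varphi(t)-\varphi(t_0)\bigr)\quad\text{whenever }|\varphi(t)-\varphi(t_0)|\leq\pi/2.\tag{13}
$$

Suppose that (13) fails at $t_1>t_0$; the other case is symmetric. For small $\alpha>0$ and $\cos\alpha<\beta<1$, consider
$$
G(t):=|F(t)|\cos\bigl(\varphi(t)-\varphi(t_0)+\alpha\bigr)-\beta f(t).
$$
The first term is $\operatorname{Re}(e^{i(\varphi(t_0)-\alpha)}F(t))$, so $G$ is a real polynomial of degree at most $N$.

Choose $\alpha$ so that the limits at $\pm\infty$ of the cosine's argument are not multiples of $\pi$. The cosine then equals $\pm1$ at exactly $N$ points, and $G$ alternates strictly in sign at these points. For small $\alpha$, one of them, say $s$, has $\varphi(s)=\varphi(t_0)-\alpha$. The next one, if it exists, lies beyond $t_1$. Also, for small $\alpha$,
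$$
G(s)>0,\qquad G(t_0)<0,\qquad G(t_1)>0 .
$$
Inserting $t_0$ and $t_1$ gives $N+2$ points of strict sign alternation. This is impossible for a polynomial of degree at most $N$, and (13) follows.

On the $\delta$-window $I$ centered at $t_0$, (11) gives $|\varphi-\varphi(t_0)|\leq\theta_\rho/2\leq\pi/2$. Since $\|z\|\leq|F|$, inequality (13) implies
$$
\angle(u(t),v)\leq(\pi+2/\eta)\,|t-t_0|,\qquad t\in I .
$$
Lemma 4(a) gives $\Lambda_I(v)<\psi(\theta_\rho)=\rho$. Thus $I$ is not contained in $[-T/2,T/2]$, so $T<2|t_0|+\delta$. By (12) and $\theta_\rho\leq\pi$,
$$
\frac T\delta\leq\frac{2|t_0|\,\omega_+}{\theta_\rho}+1\leq\frac{\pi(\nu-1)}{\theta_\rho}\bigl(1+O(\nu^{-1/4})\bigr).
$$
This proves the upper bound. ∎
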